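\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Ot}{\widetilde O}

\begin{document}
\title{Hidden Defense in a Global Game:\\ From Three Equilibria to Superpolynomially Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian currency-attack game with a hidden defender is known, by interval arithmetic, to have exactly three symmetric cutoff equilibria near one parameter vector. We study all of its Bayesian equilibria. When defense capacity is below an explicit multiple of the traders' posterior standard deviation, every equilibrium is a symmetric cutoff. The certified vector meets this condition, so its count of three holds with no restriction on strategies. For small capacity and a prior satisfying the usual uniqueness bound, we find the exact count analytically at every defense cost. When attacking is sufficiently costly, multiplicity survives vanishing noise at every fixed precision ratio, for an interval of defense costs. Finally, on an explicit open region where the defender is less well informed than the traders, and for sufficiently diffuse priors, there are at least \(\exp(\beta^\zeta)\) non-cutoff equilibria once the traders' precision \(\beta\) is large, with \(\zeta>0\) explicit. On that region, more precise private information drives the number of equilibria to infinity.
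\end{abstract}

\section{Introduction}

In the currency-attack game of \citet{MorrisShin1998}, precise private information leaves one equilibrium. \citet{LY2026} add a large, privately informed player who can secretly defend the peg with capacity \(\lambda\). Their main result is a computer-assisted proof that, near one parameter vector, there are exactly three equilibria in symmetric cutoffs. It does not say whether other equilibria exist there, how general the number three is, or what happens as noise vanishes. We address these three questions.

What matters is how finely traders can resolve the states in which defense changes the outcome. Let \(\beta\), \(\alpha\) and \(\tau\) be the precisions of the traders' signals, the defender's signal and the prior. We first show that if
\begin{equation}\tag{N}\label{eq:N}
 \lambda\sqrt{\beta+\tau}<\sqrt{8\ln2}\,\Bigl(1-\frac{\tau}{\sqrt{2\pi\beta}}\Bigr),
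\end{equation}
then the Bayesian equilibria correspond exactly to the roots of the cutoff equation (Proposition~\ref{prop:cutoff}). The certified vector satisfies \eqref{eq:N}. It therefore has exactly three equilibria even when asymmetric, mixed and nonmonotone strategies are allowed. For any precisions with \(\tau<\sqrt{2\pi\beta}\) and small \(\lambda\), we determine the count at every defense cost without computation (Proposition~\ref{prop:small}).

We then let \(\beta\to\infty\) with \(\alpha=\rho^2\beta\). If the cost of attacking exceeds \((1+\lambda)/2\), then for every \(\rho>0\) three cutoff equilibria survive on an interval of defense costs (Proposition~\ref{prop:three}). Our main result, Proposition~\ref{prop:main}, shows that cutoffs can miss most of the multiplicity. Under explicit inequalities that force \(\rho<1\), and for sufficiently diffuse priors, the number of non-cutoff equilibria eventually exceeds
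\[
 \exp(\beta^\zeta)\qquad\text{for every }0<\zeta<\min\{1/4,\,(1-\rho^2)/2\}.
\]
The inequalities can be met for every \(\rho\in(0,1)\) and every capacity. The result applies to the payoffs and prior of the certified example when \(\alpha=\beta/4\).

In these equilibria, traders attack below a cutoff and on many short intervals above it, which we call pockets. An isolated pocket is out of balance, because attacking pays more at its lower edge. Defense near its lower neighbor can offset that difference. Pockets come in two widths, and the freedom to choose a width at many positions produces the count.

\citet{LY2026} is the closest work, and we use its model and cutoff equation. \citet{CorsettiEtAl2004} obtain uniqueness when the large player attacks, and \citet{CGR2006} study a large lender who follows a threshold rule. Nonmonotone strategies arise from congestion in \citet{KarpEtAl2007}. Multiplicity arises from signalling in \citet{AHP2006} and from learning over time in \citet{AHP2007}. The present game is static and its information is exogenous.

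The construction borrows from the theory of neural fields. A narrow and a wide localized solution appear in \citet{Amari1977}, and the reduction of a distant array of such solutions to interactions between their tails is used by \citet{Bressloff2005}. We take these ideas, but no theorem, from that literature. Only Corollary~\ref{cor:certified} relies on a computer certificate, namely the one in \citet{LY2026}.

\section{Model}

The state is \(\theta\sim\Norm(m_0,1/\tau)\), with \(\tau>0\). Given \(\theta\), each of a unit mass of traders sees a signal \(x\sim\Norm(\theta,1/\beta)\), and the defender sees \(y\sim\Norm(\theta,1/\alpha)\), all independently. Everyone moves at once. If a mass \(M\) attacks and the defender chooses \(g\in\{0,1\}\), the peg falls if and only if \(M-\lambda g\geq\theta\). An attacker pays \(c_S\) and receives one if it falls. The defender pays \(c_Lg\) and receives one if it survives. Here \(\lambda,c_L,c_S\in(0,1)\). Write
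\[
 A=\alpha+\tau,\qquad B=\beta+\tau,\qquad q=1-c_S,\qquad \delta=\tau/\sqrt{2\pi\beta}.
\]

Trader \(i\) may attack with any probability that is jointly measurable in \(i\) and her signal. The defender may also mix, and all randomization is independent. As in \citet{LY2026}, aggregation is exact, so the attacking mass \(M(\theta)\) equals its conditional expectation. It is therefore continuous. Profiles that agree almost everywhere count as one. A trader attacks when her probability of success \(S\) exceeds \(c_S\). The defender acts when he assigns probability above \(c_L\) to the \emph{pivotal} states \(\{\theta:M(\theta)-\lambda<\theta\leq M(\theta)\}\).

Suppose the pivotal states form an interval with midpoint \(\mu\) and half-width \(H/\sqrt A\). A defender whose posterior mean is \(W/\sqrt A\) away from \(\mu\) gives it probability
\[
 \Psi(H,W)=\Phi(H-W)-\Phi(-H-W)=2e^{-W^2/2}\int_0^H\phi(u)\cosh(uW)\,du .
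\]
He is active if and only if \(H>H_*:=\Phi^{-1}((1+c_L)/2)\), and he then acts on the band whose edge \(W>0\) solves \(\Psi(H,W)=c_L\). Along any level curve of \(\Psi\), \(dH/dW=\tanh(HW)\). In particular, along this one,
\begin{equation}\label{eq:band}
 0<\frac{dH}{dW}\leq HW,\qquad H\leq H_*e^{W^2/2}.
\end{equation}
The probability of defense \(D(\theta)\) is symmetric and single-peaked about \(\gamma=\mu+\tau(\mu-m_0)/\alpha\).

We recall the cutoff equation of \citet{LY2026}. Put \(T(u)=u+\Phi^{-1}(u)/\sqrt\beta\). Each cutoff is \(x^*=T(b)\) for one \(b\in(0,1)\). Its pivotal interval is \((a,b]\), where
\[
 T(p)=T(b)+\lambda,\qquad a=p-\lambda,\qquad b<p<b+\lambda .
\]
A trader with posterior mean \(m\) succeeds with probability
\[
 \Phi\bigl(\sqrt B(b-m)\bigr)-\Lambda(m),\qquad
 \Lambda(m)=\int_a^bD(\theta)\sqrt B\,\phi\bigl(\sqrt B(\theta-m)\bigr)\,d\theta .
\]
Let \(m^*=(\beta x^*+\tau m_0)/B\) and \(L(b)=\Lambda(m^*)\). The marginal trader's payoff is
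\[
 F(b)=R(b)-L(b),\qquad
 R(b)=\Phi\Bigl(\frac{\tau(b-m_0)-\sqrt\beta\,\Phi^{-1}(b)}{\sqrt B}\Bigr)-c_S .
\]
The function \(F\) is continuous and \(F(0+)=q\). If \(\delta<1\), then \(R'<0\) and \(R\) has one zero, \(b_0\).

\section{Exact counts among all equilibria}

The state-contingent probability of success need not be monotone. If its irregular part is short enough, however, a trader's posterior average of it is monotone.

\begin{lemma}\label{lem:smooth}
Let \(s:\R\to[0,1]\) be measurable, equal to one on \((-\infty,0)\) and to zero on \((l,\infty)\), where \(0<l<\sqrt{8\ln2}\). Then \(m\mapsto\int s(z)\phi(z-m)\,dz\) has a negative derivative everywhere.
\end{lemma}

\begin{proof}
The derivative is \(-\phi(m)+\int_0^ls(z)(z-m)\phi(z-m)\,dz\). It is at most \(-\phi(m)\) if \(m\geq l\), and at most \(-\phi(l-m)\) if \(m\leq0\). In between it is at most \(\phi(0)-\phi(m)-\phi(l-m)\). Writing \(m=(\frac12+v)l\) with \(|v|\leq\frac12\),
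\[
 \frac{\phi(m)+\phi(l-m)}{\phi(0)}>16^{-(1/2+v)^2}+16^{-(1/2-v)^2}=16^{-v^2}\cosh(v\ln16).
\]
Since \(u^{-2}\ln\cosh u\) decreases on \((0,\infty)\), the last expression is at least one for all \(|v|\leq\frac12\) provided it is so at \(v=\frac12\). There it equals \(17/16\).
\end{proof}

\begin{proposition}\label{prop:cutoff}
Under \eqref{eq:N}, all traders use the same pure cutoff in every Bayesian equilibrium. Moreover, equilibria are in bijection with the zeros of \(F\).
\end{proposition}

\begin{proof}
Condition \eqref{eq:N} implies \(\delta<1\). Take any equilibrium and set
\[
 \underline a=\inf\{\theta:M(\theta)-\lambda<\theta\},\qquad
 \overline b=\sup\{\theta:M(\theta)\geq\theta\}.
\]
Continuity gives \(M(\underline a)=\underline a+\lambda\), \(M(\overline b)=\overline b\) and \(\underline a<\overline b\). Whatever the defender does, an attack succeeds below \(\underline a\) and fails above \(\overline b\).

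In state \(t\), the mass of traders who assign probability above \(c_S\) to \(\{\theta\leq t\}\) is
\[
 \Gamma(t)=\Phi\Bigl(\frac{\tau(t-m_0)-\sqrt B\,\Phi^{-1}(c_S)}{\sqrt\beta}\Bigr),
\]
which has Lipschitz constant \(\delta\). For \(t=\underline a\) all these traders attack, and for \(t=\overline b\) no others do. Hence
\[
 \overline b-\underline a-\lambda=M(\overline b)-M(\underline a)
 \leq\Gamma(\overline b)-\Gamma(\underline a)\leq\delta(\overline b-\underline a).
\]
So \(\sqrt B(\overline b-\underline a)\leq\lambda\sqrt B/(1-\delta)<\sqrt{8\ln2}\). By Lemma~\ref{lem:smooth}, the success probability, which is the same function of the signal for all traders, falls strictly from one to zero. They therefore share a cutoff. The defender's reply to it is unique almost everywhere, and indifference gives \(F(b)=0\).

Conversely, every cutoff has \(b-a<\lambda\). Lemma~\ref{lem:smooth} applies again, so each zero of \(F\) is an equilibrium.
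\end{proof}

\begin{corollary}\label{cor:certified}
Let \((\tau,m_0)=(0.001,0)\). On an open neighborhood of
\[
 (\alpha,\beta,\lambda,c_L,c_S)=(20,8,0.8,0.71,0.919),
\]
the game has exactly three Bayesian equilibria.
\end{corollary}

\begin{proof}
Proposition~3 of \citet{LY2026} states that, for this prior and on some such neighborhood, there are exactly three equilibria in symmetric monotone cutoffs. At the vector itself, the left side of \eqref{eq:N} is below \(2.27\) and the right side is above \(2.35\). Proposition~\ref{prop:cutoff} excludes all other equilibria nearby.
\end{proof}

For small capacity, the zeros of \(F\) can be counted by hand. Let \(c_-\) be the defender's largest pivotal probability at the cutoff \(T(b_0)\).

\begin{proposition}\label{prop:small}
Fix \(\alpha,\beta,\tau,m_0,c_S\) with \(\delta<1\). There is \(\lambda_0>0\) such that the following holds for \(\lambda<\lambda_0\). If \(b_0+p(b_0)\geq1\), the Bayesian equilibrium is unique for every \(c_L\). If \(b_0+p(b_0)<1\), there is \(c^*\in(c_-,1)\) such that the game has exactly three Bayesian equilibria for \(c_L\in(c_-,c^*)\), two for \(c_L\in\{c_-,c^*\}\), and one otherwise.
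\end{proposition}

\begin{proof}
For small \(\lambda\), \eqref{eq:N} holds and it suffices to count zeros of \(F\). A zero without defense exists exactly when \(c_L\geq c_-\), and it is \(b_0\).

To find the others, treat the band edge \(W\geq0\) as a free variable. Let \(L(b,W)\) be the loss computed from \(D(\theta)=\Psi(W\sqrt{A/\alpha},\sqrt\alpha(\theta-\gamma))\). Since \(0\leq L\leq\lambda\sqrt B\), all solutions of \(R(b)=L(b,W)\) lie in a fixed compact neighborhood of \(b_0\). There \(b-a=\lambda\eta(b,\lambda)\), with \(\eta\) smooth and \(\eta(b,0)=1-1/T'(b)>0\). Thus \(L\) and its derivatives in \((b,W)\) up to order two are \(O(\lambda)\), uniformly in \(W\). Also \(\partial_WL>0\). So there is exactly one solution \(b(W)\), with \(b(0)=b_0\), \(b'<0\), and \(b',b''=O(\lambda)\) uniformly.

Let \(H(W)=\sqrt A(b-a)/2\) at \(b=b(W)\). Then \(H\) lies between two positive multiples of \(\lambda\), while \(H',H''=O(\lambda^2)\). Zeros with active defense correspond one to one with the solutions \(W>0\) of
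\[
 C(W):=\Psi(H(W),W)=c_L .
\]
We have \(C(0)=c_-\) and \(C(\infty)=0\), and \(C'\) has the sign of \(H'-\tanh(HW)\). For small \(\lambda\) this expression is negative on \([1,\infty)\), and on \([0,1]\) its derivative is \(-H+O(\lambda^2)<0\). Hence \(C\) is strictly decreasing if \(H'(0)\leq0\). Otherwise it rises strictly to a maximum \(c^*\) and then falls strictly.

Finally, \(H'(0)>0\) if and only if \(p'(b_0)=T'(b_0)/T'(p(b_0))>1\). Since \(T'(u)\) is strictly increasing in \(|u-\frac12|\), this is equivalent to \(b_0+p(b_0)<1\). Adding the active and inactive zeros gives the counts.
\end{proof}

The three-equilibrium case occurs for all small \(\lambda\) whenever \(b_0<1/2\).

\section{Vanishing noise: fronts and pockets}

From now on \(\alpha=\rho^2\beta\) with \(\rho\) fixed, and \(\eps=\beta^{-1/2}\to0\). Near a level \(\vt\in(0,1-\lambda)\), write states and signals as \(\vt+\eps z\), \(\vt+\eps x\) and \(\vt+\eps y\). Setting \(\eps=0\) gives a \emph{local model}. In it, posteriors about \(z\) are \(\Norm(x,1)\) and \(\Norm(y,\rho^{-2})\), and the peg falls when \(M\geq\vt+\lambda g\). A pivotal interval attracts defense when its half-width exceeds
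\[
 h=\frac1\rho\,\Phi^{-1}\Bigl(\frac{1+c_L}2\Bigr).
\]

The \emph{front} is the attack set \((-\infty,0]\), together with the defender's best reply. Its pivotal interval runs from \(z_a=-\Phi^{-1}(\vt+\lambda)\) to \(z_b=-\Phi^{-1}(\vt)\). The half-width \(\ell_0(\vt)\) has a negative derivative on \((0,(1-\lambda)/2)\), and \(\ell_0(0+)=\infty\). Let \(S_0\) be the front's success probability and put
\[
 F_\infty(\vt)=S_0(0)-c_S=q-\vt-\int_{z_a}^{z_b}D(z)\phi(z)\,dz .
\]
For fixed \(b\in(0,1-\lambda)\), we have \(p\to b+\lambda\), \(m^*-x^*=O(\eps^2)\) and \(\gamma-\mu=O(\eps^2)\). Hence \(F(b)\to F_\infty(b)\).

Condition \eqref{eq:N} fails in this limit, so incentives need a separate argument. The next lemma adapts the pairing of states in \citet[Lemma~2]{LY2026}. It also holds in the local model, where \(\gamma=\mu\).

\begin{lemma}\label{lem:reflect}
If \(m<m'\) and \((m+m')/2\leq\min\{\mu,\gamma\}\), then \(\Lambda(m)\leq\Lambda(m')\).
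\end{lemma}

\begin{proof}
Let \(c=(m+m')/2\), \(d=(m'-m)/2\) and \(v=D\mathbf 1_{[a,b]}\), and let \(f\) be the centered posterior density. For \(t\geq0\), the point \(c+t\) is at least as close as \(c-t\) to both \(\mu\) and \(\gamma\). Therefore both factors are nonnegative in
\[
 \Lambda(m')-\Lambda(m)=\int_0^\infty[v(c+t)-v(c-t)]\,[f(t-d)-f(t+d)]\,dt.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:three}
Fix \(\rho>0\), \(\lambda\in(0,1)\) and \(c_S>(1+\lambda)/2\). For every \(c_L\) in a nonempty open interval and every prior, the game has at least three cutoff equilibria for all large \(\beta\). Two of their thresholds \(b\) stay a positive distance apart as \(\beta\to\infty\).
\end{proposition}

\begin{proof}
Start with the cost at which \(h=\ell_0(q)\). At \(\vt=q-t\), \eqref{eq:band} gives \(W^2\geq2\ln(\ell_0(q-t)/h)\). Since \(\ell_0'(q)<0\), the loss is at least a constant times \(\sqrt t\) for small \(t>0\), whereas \(q-\vt=t\). Fix \(t\) with \(F_\infty(q-t)<0\). For slightly larger \(c_L\) this inequality persists, and in addition \(F_\infty(\vt)=q-\vt\) on some \([q-t',q+t']\). Take \(0<t'<t\) with \(q+t'+\lambda<c_S\). For large \(\beta\), the signs of \(F\) at \(0+\), \(q-t\), \(q-t'\), \(q+t'\) are \(+,-,+,-\). This gives three zeros, the outer two at least \(t-t'\) apart.

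A zero without defense is an equilibrium. At an active zero, \(m^*<m^+:=b-\Phi^{-1}(c_S)/\sqrt B\), and no trader with posterior mean above \(m^+\) wants to attack. Moreover,
\[
 m^*+m^+-2\mu=\frac{\sqrt\beta\,\Phi^{-1}(p)+\tau(m_0-a)}{B}-\frac{\Phi^{-1}(c_S)}{\sqrt B}.
\]
Because \(p<q+t'+\lambda<c_S\), this is below a negative constant times \(\eps\), while \(\gamma-\mu=O(\eps^2)\). Lemma~\ref{lem:reflect} then gives \(\Lambda(m)\leq\Lambda(m^*)\) for \(m<m^*\), and the reverse inequality on \((m^*,m^+]\). So the success probability is above \(c_S\) to the left of \(m^*\) and below it to the right.
\end{proof}

To go beyond cutoffs, we impose
\begin{equation}\tag{C}\label{eq:C}
 q<\min\Bigl\{\frac1{10},\ \frac{1-\lambda}2,\ \lambda(1-c_L)\Bigr\},
 \qquad 3\Phi(-h)<q<h\phi(h).
\end{equation}
As \(1-c_L=2\Phi(-\rho h)\), these inequalities force \(\rho<1\). Conversely, for any \(\rho,\lambda\in(0,1)\) they hold on a nonempty open set of costs: take \(h\) large and \(q=4\Phi(-h)\).

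\begin{lemma}\label{lem:front}
Under \eqref{eq:C}, there is an interval \(J=[\vt_-,\vt_+]\subset(0,\Phi(-h))\) on which \(\ell_0>h\), with \(F_\infty(\vt_-)<0<F_\infty(\vt_+)\). At any zero of \(F_\infty\) in \(J\), the function \(S_0-c_S\) vanishes only at \(x=0\), and \(S_0'(0)<0\).
\end{lemma}

\begin{proof}
For \(\vt<(1-\lambda)/2\), the midpoint \(\mu=(z_a+z_b)/2\) is positive, so \(\ell_0(\vt)<-\Phi^{-1}(\vt)\). Thus \(\ell_0=h\) at some \(\bar\vt<\Phi(-h)\), and \(F_\infty(\bar\vt)=q-\bar\vt>0\). On \([z_a,z_b]\), which has standard normal mass \(\lambda\), \(D\) is smallest at the endpoints. For \(\vt<\bar\vt\) its value there is \(1-c_L-2\Phi(-\rho\ell_0-W)\). Hence \(\limsup_{\vt\downarrow0}F_\infty\leq q-\lambda(1-c_L)<0\). Choose \(\vt_-\) near zero and \(\vt_+\) just below \(\bar\vt\).

By Lemma~\ref{lem:reflect}, \(S_0'<0\) on \((-\infty,\mu)\), and \(S_0(x)<S_0(0)\) for \(0<x\leq2\mu\). For \(x\geq2\mu\), \(S_0(x)\leq\Phi(z_b-2\mu)=\vt+\lambda<c_S\).
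\end{proof}

A \emph{pocket} is an equilibrium of the local model with attack set \([-r,r]\). Its attacking mass is \(M(z)=\Psi(r,z)\). For \(\ell>0\), define \(r(\ell)\) by \(\Psi(r,\ell)=\vt\), so that \(r'=\tanh(r\ell)\in(0,1)\). If the pivotal interval is \([-\ell,\ell]\) and the defender replies optimally, the payoff at either edge is
\begin{equation}\label{eq:E}
 E(\ell)=q-\vt-2\Phi(-\ell-r)-I,\qquad
 I=e^{-r^2/2}\int_{-\ell}^{\ell}D(z)\phi(z)\cosh(rz)\,dz .
\end{equation}
Here \(D(z)=\Psi(W,\rho z)\), with \(W=0\) when \(\ell\leq h\).

\begin{lemma}\label{lem:pocket}
Under \eqref{eq:C}, for \(\vt\in J\) the function \(E\) has simple zeros \(\ell_1<h<\ell_2\) that depend continuously on \(\vt\). At each, \(M(0)<\vt+\lambda\), and the success probability \(S_j\) is even with \(S_j'<0\) on \((0,\infty)\). Thus both are pockets.
\end{lemma}

\begin{proof}
\emph{The narrow zero.} On \((0,h)\) we have \(I=0\) and \(E'>0\). Also \(E(0+)=-c_S\) and \(E(h)>q-3\Phi(-h)>0\). This gives \(\ell_1\).

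\emph{The wide zero.} Condition \eqref{eq:C} implies \(h>1.8\). It also implies \(qh<0.22\): use \(q<0.1\) if \(h\leq2\), and \(qh<h^2\phi(h)\leq4\phi(2)\) otherwise. Consider the range of \(\ell>h\) on which \(W\leq2.5q<1/4\). There \(hW<0.55\) and \(D\leq2W\phi(0)<0.2\). By \eqref{eq:band},
\[
 \ell<1.04h,\qquad \ell W<0.58,\qquad \ell^2-h^2\leq1.04h^2W^2<0.32,\qquad \phi(h)<1.18\phi(\ell).
\]
Thus \(\vt<\phi(h)/h<0.66\phi(\ell)\). Since \(\Psi(0.4,\ell)\geq0.8e^{-0.08}\phi(\ell)>0.73\phi(\ell)\), we get \(r<0.4\).

Hold \(\ell\) and \(r\) fixed. For any \(W\in[0,1/4]\), \(\partial_WD\geq2\phi(1/4)e^{-z^2/2}\), so
\[
 \partial_WI\geq2\phi(1/4)e^{-0.08}\int_{-1.8}^{1.8}e^{-z^2/2}\phi(z)\,dz>0.49 .
\]
At \(W=2.5q\) it follows that \(I>q\), and hence \(E<0\). Throughout the range, \(\partial_\ell I\geq0\), \(\partial_rI\geq-rI\) and \(dW/d\ell\geq1/(\ell W)\). Therefore
\[
 E'\leq4\phi(\ell)+rI-\frac{0.49}{\ell W}<0.32+0.08-0.84<0 .
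\]
This gives \(\ell_2\). Both zeros are continuous in \(\vt\) by the implicit function theorem.

\emph{The pivotal set.} By the Neyman--Pearson lemma, a lower half-line has the least \(\Norm(\ell,1)\) mass among sets of given \(\Norm(0,1)\) mass. Hence \(\vt=M(\ell)\geq\Phi(\Phi^{-1}(M(0))-\ell)\). If \(M(0)\geq\vt+\lambda\), this would give \(\ell\geq2\ell_0>2h\), which is false.

\emph{Incentives.} For \(x>0\) put \(\psi(z)=\phi(z-x)-\phi(z+x)=2\phi(z)e^{-x^2/2}\sinh(zx)\). Integration by parts yields
\[
 -S_j'(x)=(1-D(\ell))\psi(\ell)-\int_0^\ell|D'(z)|\psi(z)\,dz .
\]
Since \(\sinh(zx)\leq(z/\ell)\sinh(\ell x)\), it is enough to show
\begin{equation}\label{eq:uni}
 \int_0^\ell|D'(z)|\,z\phi(z)\,dz<(1-D(\ell))\,\ell\phi(\ell).
\end{equation}
This is immediate at \(\ell_1\). At \(\ell_2\), the function \(D(z)e^{\rho^2z^2/2}\) increases on \((0,\infty)\), so \(|D'|\leq zD\). Moreover, \(\int_0^\ell(1-z^2)D\phi=D(\ell)\ell\phi(\ell)+\int_0^\ell|D'|z\phi\geq0\). The left side of \eqref{eq:uni} is therefore at most \(\int_0^\ell D\phi\leq e^{r^2/2}I/2<0.55q\), because \(I<q\) at a zero of \(E\). The right side exceeds \(0.8h\phi(h)/1.18>0.67q\).
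\end{proof}

\section{Superpolynomially many equilibria}

Assume \eqref{eq:C}. Call the front, the narrow pocket and the wide pocket \emph{cells} of types \(0\), \(1\) and \(2\). Type \(i\) has pivotal interval \(P_i\) and defense band \(Y_i\). For pockets, write \(r_j=r(\ell_j)\) and \(Y_j=(-w_j,w_j)\), where \(w_1=0<w_2\). The \emph{tilt} of a pocket is the success probability at its lower edge minus that at its upper edge. In equilibrium every tilt must vanish.

With \(\phi_\rho(u)=\rho\phi(\rho u)\), define
\[
 \Pi_i(y)=\int_{P_i}\phi_\rho(y-z)\,dz,\qquad
 V_j(y)=\int_{P_j}\phi_\rho(y-z)[\phi(z+r_j)-\phi(z-r_j)]\,dz .
\]
The first is the pivotal probability generated by a cell. The second is the rate at which additional defense at signal \(y\) lowers a pocket's tilt. To first order, a cell of type \(i\) at distance \(G\) below a pocket of type \(j\) will lower its tilt by
\begin{equation}\label{eq:force}
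 f_{ij}(G)=\int_{Y_i}V_j(y-G)\,dy
 +\ind{j=2}\frac{V_2(-w_2)}{|\Pi_2'(w_2)|}\bigl[\Pi_i(G-w_2)-\Pi_i(G+w_2)\bigr].
\end{equation}
The first term comes from the neighbor's defense band. The second arises because the neighbor's pivotal states move the pocket's own band. An isolated pocket will have tilt \(\eps d_j+o(\eps)\), where
\begin{equation}\label{eq:drift}
 d_j=2(\chi_j-\nu)|S_j'(r_j)|+\frac{2\nu}{\rho^2}V_j(-w_j),\qquad
 \chi_j=\frac{\ell_j}{\phi(r_j-\ell_j)-\phi(r_j+\ell_j)},
\end{equation}
and \(\nu=\tau(\vt-m_0)\). Lemma~\ref{lem:expand} justifies both interpretations. The prior is restricted as follows:
\begin{equation}\tag{P}\label{eq:P}
 \begin{gathered}
 \text{either }m_0\leq0\text{ and }\tau(1-m_0)\leq2,\\
 \text{or }\tau\text{ is sufficiently small, given }(m_0,\rho,\lambda,c_L,c_S).
 \end{gathered}
\end{equation}

\begin{lemma}\label{lem:force}
Assume \eqref{eq:C} and \eqref{eq:P}. Then \(d_1,d_2>0\) on \(J\). For \((i,j)\neq(1,1)\), both \(f_{ij}(G)\) and \(-f_{ij}'(G)\) have the form \(\exp(-\rho^2G^2/2+O(G))\) as \(G\to\infty\), uniformly on \(J\).
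\end{lemma}

\begin{proof}
For \(u>0\),
\[
 V_j(-u)=\int_0^{\ell_j}[\phi_\rho(u-z)-\phi_\rho(u+z)]\,[\phi(z-r_j)-\phi(z+r_j)]\,dz>0 .
\]
Since \(|\phi'|<1/4\), we have \(\chi_j>2\). So \(d_j>0\) when \(0\leq\nu\leq2\) and, by compactness of \(J\), when \(|\nu|\) is small. These cases cover \eqref{eq:P}.

Put \(v=-\phi_\rho'\), so that \(\phi_\rho(u-z)-\phi_\rho(u+z)=\int_{-z}^zv(u-t)\,dt\). Applying this identity to both terms of \eqref{eq:force} writes \(f_{ij}(G)\) as the integral of \(v(G-t)\) against a positive measure in \(t\). The measure is nonzero unless \((i,j)=(1,1)\). On \(J\), its support is uniformly bounded and its mass lies between positive constants. Both \(v(u)\) and \(-v'(u)\) are \(\exp(-\rho^2u^2/2+O(\ln u))\), and the estimates follow.
\end{proof}

We now assemble a chain of cells. Fix
\[
 0<\kappa<\min\{1/2,\,1-\rho^2\},\qquad k=\lfloor\eps^{-\kappa}\rfloor,\qquad \omega=\eps^{1-\kappa}.
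\]
A word \(\sigma\in\{1,2\}^k\) is \emph{admissible} if \(\sigma_1=2\) and no two consecutive letters equal \(1\). Set \(\sigma_0=0\). The unknowns range over the box
\begin{equation}\label{eq:box}
 \vt\in J,\qquad e_n\in[-\sqrt\eps,\sqrt\eps],\qquad \xi_n\in[1/2,2]\qquad(1\leq n\leq k).
\end{equation}
All estimates are uniform in the admissible word, the index \(n\) and the point of the box. The symbol \(\Ot(u)\) denotes a quantity of absolute value at most \(u\exp(C\sqrt{\ln(1/\eps)})\), for a constant \(C\).

Fix \(G_0\) beyond which the functions \(f_{ij}\) of Lemma~\ref{lem:force} are positive with negative derivative. Define gaps \(G_k,\dots,G_1>G_0\), in that order, by
\begin{equation}\label{eq:gaps}
 f_{\sigma_{n-1}\sigma_n}(G_n)=f_{\sigma_{n+1}\sigma_n}(G_{n+1})+\eps\xi_nd_{\sigma_n},
\end{equation}
omitting the first term on the right when \(n=k\).

\begin{lemma}\label{lem:gaps}
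Under \eqref{eq:C} and \eqref{eq:P}, for small \(\eps\) the gaps are well defined and continuous on the box, and
\[
 G_n=O\bigl(\sqrt{\ln(1/\eps)}\bigr),\qquad e^{-\rho^2G_n^2/2}=\Ot(\omega).
\]
\end{lemma}

\begin{proof}
The right side of \eqref{eq:gaps} is at least a constant times \(\eps\). Any solution therefore lies below a common bound \(\overline G=O(\sqrt{\ln(1/\eps)})\). On \([G_0,\overline G]\), the ratio of any two of the \(f_{ij}\), or of their derivatives, is bounded by a single \(\Omega=\Ot(1)\), with \(\Omega\geq1\).

Measure each gap by its effect on a wide pocket. That is, put \(u_1=f_{02}(G_1)\). For \(n\geq2\), put \(u_n=f_{22}(G_n)\) if \(\sigma_{n-1}=\sigma_n=2\), and \(u_n=f_{12}(G_n)\) otherwise. Let \(u_{k+1}=0\), and let \(\bar d\) bound \(d_1,d_2\) on \(J\). We claim that
\[
 u_n\leq u_{n+1}+2\bar d\,\Omega\eps .
\]
If \(\sigma_n=2\), this follows directly from \eqref{eq:gaps}. If \(\sigma_n=1\) and \(n<k\), both neighbors are wide. Then \(G_n<G_{n+1}\), and the bound on derivative ratios gives
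\[
 u_n-u_{n+1}=f_{12}(G_n)-f_{12}(G_{n+1})\leq\Omega\,[f_{21}(G_n)-f_{21}(G_{n+1})]=\Omega\eps\xi_nd_1 .
\]
If \(\sigma_k=1\), then \(u_k\leq\Omega f_{21}(G_k)=\Omega\eps\xi_kd_1\).

By backward induction, \(u_n\leq2\bar d\,\Omega k\eps\). At each step the right side of \eqref{eq:gaps} is at most \(\Omega u_{n+1}+2\bar d\eps=\Ot(\omega)\), which tends to zero. So the next gap exists, is unique and is continuous. Lemma~\ref{lem:force} turns the bound on \(u_n\) into the last estimate.
\end{proof}

Let \(X_n=G_1+\dots+G_n\) and \(x_n^\pm=X_n\pm r(\ell_{\sigma_n}+e_n)\). In the actual game, rescaled around \(\vt\), consider the attack set
\begin{equation}\label{eq:attack}
 (-\infty,0]\ \cup\ \bigcup_{n=1}^k[x_n^-,x_n^+].
\end{equation}
Let \(S\) be the exact success probability when the defender replies optimally to it. Put \(X_0=0\), and call \([X_n-K,X_n+K]\) the \(n\)th \emph{window}.

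\begin{lemma}\label{lem:expand}
Assume \eqref{eq:C} and \eqref{eq:P}. For small \(\eps\), the following quantities are continuous on the box and satisfy
\begin{align}
 S(0)-c_S&=F_\infty(\vt)+o(1),\label{eq:x1}\\
 S(x_n^+)-c_S&=E'(\ell_{\sigma_n})\,e_n+o(\sqrt\eps),\label{eq:x2}\\
 S(x_n^-)-S(x_n^+)&=\eps(1-\xi_n)d_{\sigma_n}+o(\eps).\label{eq:x3}
\end{align}
For a large constant \(K\), \(S(X_n+\cdot)-S_{\sigma_n}\to0\) in \(C^1[-K,K]\), uniformly for \(0\leq n\leq k\). Moreover, \(S>c_S\) below \(-K\), and \(S<c_S\) at all other signals outside the windows.
\end{lemma}

The proof is in Appendix~\ref{app:expand}.

\begin{proposition}\label{prop:main}
Suppose \eqref{eq:C} and \eqref{eq:P} hold, and let \(0<\zeta<\min\{1/4,(1-\rho^2)/2\}\). For all sufficiently large \(\beta\), the game with \(\alpha=\rho^2\beta\) has at least \(\exp(\beta^\zeta)\) distinct symmetric pure-strategy Bayesian equilibria whose attack sets each consist of more than \(\beta^\zeta\) separated intervals.
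\end{proposition}

\begin{proof}
Choose \(\kappa>2\zeta\) in the permitted range, and fix an admissible word. We use the Poincar\'e--Miranda theorem \citep{Miranda1940}: a continuous map from a box in \(\R^N\) to \(\R^N\) has a zero if each component is positive on one face of its own coordinate and negative on the opposite face. Pair \eqref{eq:x1} with \(\vt\), \eqref{eq:x2} with \(e_n\), and \eqref{eq:x3} with \(\xi_n\). For small \(\eps\), the required signs follow from Lemmas~\ref{lem:front}, \ref{lem:pocket} and \ref{lem:force}, respectively. So at some point of \eqref{eq:box}, \(S=c_S\) at all \(2k+1\) boundary points of \eqref{eq:attack}.

It remains to check the other signals. By \eqref{eq:x1}, any limit point of the selected values of \(\vt\) as \(\eps\to0\) is a zero of \(F_\infty\) in \(J\). At such a zero, Lemmas~\ref{lem:front} and \ref{lem:pocket} show that \(S_0-c_S\) has one zero and that \(S_1-c_S\) and \(S_2-c_S\) have two each, all simple. Uniform \(C^1\) convergence preserves these counts and sign patterns in every window. Lemma~\ref{lem:expand} supplies the signs elsewhere. Thus, for \(\eps\) below a bound independent of the word, \(S>c_S\) in the interior of \eqref{eq:attack} and \(S<c_S\) outside it. The profile is an equilibrium.

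The word can be read off the equilibrium, since the defender acts in the window of the \(n\)th pocket exactly when \(\sigma_n=2\). Putting \(2\) in all odd positions gives \(2^{\lfloor k/2\rfloor}\) admissible words. As \(k=\lfloor\beta^{\kappa/2}\rfloor\), both claims follow.
\end{proof}

\begin{corollary}\label{cor:many}
Keep the prior and payoffs of Corollary~\ref{cor:certified}, that is, \((\tau,m_0)=(0.001,0)\) and \((\lambda,c_L,c_S)=(0.8,0.71,0.919)\), and let \(\alpha=\beta/4\). For every \(\zeta\in(0,1/4)\) and all large \(\beta\), there are at least \(\exp(\beta^\zeta)\) Bayesian equilibria.
\end{corollary}

\begin{proof}
The first alternative in \eqref{eq:P} holds. We have \(q=0.081\), \((1-\lambda)/2=0.1\) and \(\lambda(1-c_L)=0.232\). Also \(h=2\Phi^{-1}(0.855)\in(2.10,2.12)\), so \(3\Phi(-h)<0.054\) and \(h\phi(h)>0.089\). This verifies \eqref{eq:C}.
\end{proof}

\section{Interpretation and scope}

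Corollaries~\ref{cor:certified} and \ref{cor:many} concern the same payoffs and the same prior. With the coarse signals of the first, traders average over the whole range in which defense matters, and exactly three equilibria exist. With the fine signals of the second, they can sustain small local attacks, and the number of equilibria outgrows every power of \(\beta\). In particular, Proposition~\ref{prop:cutoff} would be false without a restriction such as \eqref{eq:N}.

The chain needs a defender who is less well informed than the traders. His response to one cell then reaches the next cell more strongly than the traders' own complementarity does. Each pocket leans toward weaker fundamentals and is held in place by the defense associated with its lower neighbor. Two adjacent narrow pockets have no such interaction, which explains the restriction on words.

Several limits should be kept in view. Proposition~\ref{prop:main} is a lower bound. We do not claim that its exponent is sharp, and we do not quantify how large \(\beta\) must be. The pockets occupy a range of signals of length \(\Ot(\omega)\to0\), so the result counts strategy profiles and does not produce many limiting crisis thresholds. Separated thresholds come from Proposition~\ref{prop:three}. For \(\rho\geq1\), which includes the precision ratio of the certified vector, we do not know whether the count can be unbounded as noise vanishes. Finally, Corollary~\ref{cor:certified} takes the cited certificate as given.

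\appendix
\section{Proof of Lemma~\ref{lem:expand}}\label{app:expand}

\paragraph{Error sizes.}
By Lemma~\ref{lem:gaps}, the smallest gap tends to infinity and \(\eps X_k=\Ot(\omega)\). Within one window, Gaussian tails of precision \(\rho^2\) from adjacent cells are \(\Ot(\omega)\), and those from all more distant cells sum to \(\Ot(\omega^4)\). Tails of precision one from all other cells sum to \(\Ot(\omega^{1/\rho^2})\). The same bounds hold for derivatives. The choice of \(\kappa\) gives
\begin{equation}\label{eq:errors}
 \Ot(\omega)=o(\sqrt\eps),\qquad \Ot(\omega\sqrt\eps)=o(\eps),\qquad \Ot(\omega^{1/\rho^2})=o(\eps).
\end{equation}

\paragraph{Beliefs.}
The exact posteriors of a trader and of the defender about \(z\) are
\[
 \Norm\Bigl(\frac{x-\eps\nu}{1+\tau\eps^2},\frac1{1+\tau\eps^2}\Bigr),\qquad
 \Norm\Bigl(\frac{\rho^2y-\eps\nu}{\rho^2+\tau\eps^2},\frac1{\rho^2+\tau\eps^2}\Bigr).
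\]
Signals in the windows are \(o(\eps^{-1/2})\). For them, these laws are within \(o(\eps)\) in total variation of \(\Norm(x-\eps\nu,1)\) and \(\Norm(y-\eps\nu/\rho^2,\rho^{-2})\). Posterior means increase with the signal, so outside the windows they are at least \(K-1\) away from every \(X_n\).

\paragraph{Pivotal states.}
The peg falls when \(M(z)\geq\vt+\eps z+\lambda g\). Take \(K\) large. Below \(-K\) we have \(M>\vt+\lambda\), so it falls regardless of defense. At positive \(z\) outside the windows, \(M<\vt\), so it survives. In the front's window, the pivotal interval is within \(O(\eps)\) of \(P_0\).

Fix a pocket \(n\), of type \(j\), and put \(\hat r=r(\ell_j+e_n)\). In its window, \(M(X_n+t)=\Psi(\hat r,t)+o(\eps)\) in \(C^1\). By Lemma~\ref{lem:pocket}, defense always saves the peg there. The pivotal states therefore form one interval, whose endpoints solve
\[
 \Psi(\hat r,t)=(\vt+\eps X_n)+\eps t+o(\eps).
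\]
Define \(\hat\ell>0\) by \(\Psi(\hat r,\hat\ell)=\vt+\eps X_n\), so that \(\hat\ell=\ell_j+e_n+\Ot(\omega)\). The slope of \(\Psi(\hat r,\cdot)\) at \(\pm\hat\ell\) is \(\mp\ell_j/\chi_j+o(1)\). Hence the endpoints are
\[
 Z_n\pm\hat\ell+o(\eps),\qquad Z_n=X_n-\eps\chi_j .
\]
In particular, every cell's pivotal interval is within \(O(\sqrt\eps)\) of \(X_n+P_{\sigma_n}\).

\paragraph{Defense.}
For large \(K\), the pivotal probability is below \(c_L\) outside the windows. In each window it is \(C^1\)-close to the corresponding translate of \(\Pi_{\sigma_n}\). So the defender is inactive near narrow pockets, and acts on a single interval near each other cell. That interval is within \(O(\sqrt\eps)\) of \(X_n+Y_{\sigma_n}\).

For a wide pocket we need its endpoints more precisely. Let \(\hat w\) be the optimal band half-width in the local model for a pivotal half-width \(\hat\ell\). At signal \(X_n+t\), the other cells add
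\[
 N(t)=\Pi_{\sigma_{n-1}}(G_n+t)+\Pi_{\sigma_{n+1}}(G_{n+1}-t)=\Ot(\omega)
\]
to the pivotal probability, up to an error \(\Ot(\omega\sqrt\eps)+o(\eps)=o(\eps)\). Terms indexed by \(n+1\) are absent if \(n=k\). Linearizing the two indifference equations gives the endpoints
\begin{equation}\label{eq:edges}
 Z_n+\frac{\eps\nu}{\rho^2}\pm\Bigl(\hat w+\frac{N(\pm w_2)}{|\Pi_2'(w_2)|}\Bigr)+o(\eps).
\end{equation}
All pivotal and defense endpoints are transversal crossings. They are therefore continuous on the box, and so is \(S\).

\paragraph{Success away from the edges.}
Near each \(X_n\), the state-contingent success probability approaches that of the local cell in \(L^1_{\mathrm{loc}}\), uniformly. Gaussian smoothing gives the \(C^1\) convergence in the lemma, and with it \eqref{eq:x1}. For large \(K\), a trader below \(-K\) is nearly sure that the peg falls, and any other trader outside the windows is nearly sure that it survives. This gives the stated signs.

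\paragraph{Success at the edges.}
Measure states from \(Z_n\). By \eqref{eq:errors},
\[
 S(x_n^\pm)=\int_{-\hat\ell}^{\hat\ell}\bigl(1-D(Z_n+z)\bigr)\,
 \phi\bigl(z\mp\hat r-\eps(\chi_j-\nu)\bigr)\,dz+o(\eps),
\]
where \(D\) is the exact probability of defense. Compare this with the symmetric configuration in which the shift \(\eps(\chi_j-\nu)\) is absent and the only defense band is \(Z_n\pm\hat w\) (empty if \(j=1\)). Its tilt is exactly zero, and its edge payoff is \(E(\ell_j+e_n)+\Ot(\omega)\). Every departure from it has size \(\Ot(\omega)\). This proves \eqref{eq:x2}.

For the tilt, expand to first order in these departures. Second-order terms are \(\Ot(\omega^2)\), and evaluating the coefficients at the exact local cells costs \(\Ot(\omega\sqrt\eps)\). Both errors are \(o(\eps)\). There are four first-order contributions.
\begin{enumerate}
\item The common shift of the two posterior means adds \(2\eps(\chi_j-\nu)|S_j'(r_j)|\).
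\item The translation by \(\eps\nu/\rho^2\) in \eqref{eq:edges} adds \(2\eps\nu\rho^{-2}V_j(-w_j)\), because \(V_j\) is odd. This is zero if \(j=1\).
\item If \(j=2\), the outward movements in \eqref{eq:edges} add
\[
 -\frac{V_2(-w_2)}{|\Pi_2'(w_2)|}\,[N(-w_2)-N(w_2)].
\]
\item The neighbors' bands add
\[
 -\int_{Y_{\sigma_{n-1}}}V_j(y-G_n)\,dy+\int_{Y_{\sigma_{n+1}}}V_j(y-G_{n+1})\,dy,
\]
where we used the oddness of \(V_j\) and the symmetry of the upper neighbor.
\end{enumerate}
By \eqref{eq:force} and \eqref{eq:drift}, their sum is
\[
 \eps d_j-f_{\sigma_{n-1}j}(G_n)+f_{\sigma_{n+1}j}(G_{n+1}).
\]
Equation \eqref{eq:gaps} reduces this to \(\eps(1-\xi_n)d_j\), which proves \eqref{eq:x3}. \qed

\end{document}
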